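\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\St}{\mathbb S}
\newcommand{\PP}{\mathcal P}
\newcommand{\pal}{{\rm pal}_*}
\newcommand{\cn}[1]{\|#1\|_{\rm c}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Lower bounds from prescribed eigenvalues for the distance to singularity
of matrix pencils: Sharp exponents and thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of giving a complex $n\times n$ pencil $k$ prescribed eigenvalues is a
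lower bound for its distance to singularity $\delta$. The bounds of Prajapati and
Sharma are the case $k=1$. We study how much can be gained from larger $k$.
For unstructured pencils of norm one, the best $k$ out of $n+1$ fixed points give
at least $c\,\delta^{\nu}$, where $\nu=\min\{n,n-k+2\}$ and $c>0$ depends only on
the points. This exponent is optimal. We then let the points depend on the pencil.
For each $n\geq4$ we construct pencils of norm about one, with $\delta\to0$, whose
whole spectrum can be assigned at cost $O(\delta^{3/2})$. For each $n\geq6$ we
construct Hermitian, skew-Hermitian, $*$-even, $*$-odd, and $*$-palindromic pencils
for which any $\lfloor n/2\rfloor$ eigenvalues can be assigned at structured cost
$O(\delta^2)$, where $\delta\to0$ is now the structured distance. In both cases one
more eigenvalue gives $\delta$ itself. Hence, for these sizes and structures, no
proper relaxation of this kind estimates the distance within a constant factor.
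\end{abstract}

\noindent\textbf{Keywords:} structured matrix pencils, distance to singularity,
eigenvalue backward errors, prescribed eigenvalues, distance to a common null space

\section{Introduction}

A pencil $L(s)=A+sE$ with $A,E\in\C^{n,n}$ is \emph{singular} if $\det L(s)$ is the
zero polynomial, and \emph{regular} otherwise. We consider arbitrary pencils and five
\emph{conjugate structures}: Hermitian ($A^*=A$, $E^*=E$), skew-Hermitian ($A^*=-A$,
$E^*=-E$), $*$-even ($A^*=A$, $E^*=-E$), $*$-odd ($A^*=-A$, $E^*=E$), and
$*$-palindromic ($E=A^*$). The \emph{structured distance to singularity} is the norm
of the smallest perturbation that keeps the structure and makes the pencil singular.
It measures how safely the associated differential-algebraic system is well posed.

Characterizations and bounds for the unstructured distance go back to Byers, He, and
Mehrmann~\cite{BHM}; see~\cite{NP} for a recent survey. The optimization methods
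of~\cite{DNN,GG,GLM} search for a nearby singular pencil, and so they give upper
bounds. To certify that a pencil is safely regular, one needs a lower bound. For real
dissipative Hamiltonian pencils, the structured distance can be enclosed within a
factor $\sqrt2$~\cite{MMW}, because such a pencil is singular only if its
coefficients have a common null vector.

For the structures above, Prajapati and Sharma~\cite{PS} start from the fact that a
pencil is singular exactly when its determinant vanishes at $n+1$ given points. They
impose these conditions one at a time, which gives lower bounds that can be evaluated
by the backward error formulas of~\cite{BKMS14,BKMS15}. The points are either fixed
in advance or optimized over $\C$. The natural way to improve these bounds is to
impose $k$ conditions simultaneously. Related distances with several prescribed
eigenvalues are studied in~\cite{KMNT}, where only $A$ is perturbed, and
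in~\cite{GR}. We are not aware of an earlier analysis of how closely such quantities
approach the distance to singularity as $k$ grows.

\subsection{Contribution and outline of the paper}

Section~\ref{sec:prel} defines the bounds with $k$ prescribed eigenvalues and
collects some tools.

Section~\ref{sec:fixed} treats $n+1$ fixed points. For unstructured pencils of norm
one we find the exact worst-case order of the bound for every $k$: it is the distance
raised to the power $\min\{n,n-k+2\}$. Thus the second eigenvalue leaves the exponent
unchanged, and each further one lowers it by exactly one. For the conjugate
structures we show that the exponent is $n$ for $k=1$, and at least $n-2k+2$ for
$k\leq n/2$.

Section~\ref{sec:free} allows the best points for each pencil. The bound equals the
distance for trivial reasons when $k=n+1$, and for the conjugate structures already
when $k=\lfloor n/2\rfloor+1$. We prove that no smaller $k$ gives the distance within
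any factor depending only on $n$, provided $n\geq4$ in the unstructured case and
$n\geq6$ in the structured cases. In the $*$-palindromic example the upper bound
of~\cite{PS}, the distance to a common null space, is exact, while all the lower
bounds with $k\leq n/2$ are at most of the order of its square.

Section~\ref{sec:compare} compares the results and lists the exponents that remain
undetermined. We do not treat T-palindromic or dissipative Hamiltonian pencils.

\section{Notation and preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and
$\sigma_{\min}$ for the smallest singular value. As in~\cite{PS}, the norm of
$L(s)=A+sE$ is $\|L\|=\sqrt{\|A\|^2+\|E\|^2}$. We set $L(\infty)=E$. For a scalar or
matrix polynomial $p$, the largest norm of a coefficient is $\cn p$. The closed disc
with centre $z$ and radius $r$ is $\D(z,r)$. Throughout, $n\geq2$, and $\St$ is either
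the space of all $n\times n$ pencils or one of the conjugate structures. In the first
case we omit the superscript $\St$.

\begin{definition}
Let $L\in\St$.
\begin{enumerate}
\item The \emph{distance to singularity} $\delta^\St(L)$ is the least norm of a
pencil $\Delta\in\St$ for which $L+\Delta$ is singular. The \emph{distance to a common
null space} $\delta_0^\St(L)$ is the least norm of a $\Delta\in\St$ for which the two
coefficients of $L+\Delta$ have a common nonzero null vector.
\item The \emph{joint backward error} of a finite set $\Lambda$ is
\[
\eta^\St(L,\Lambda)=\min\big\{\|\Delta\|:\ \Delta\in\St,\
\det(L+\Delta)(\lambda)=0\text{ for all }\lambda\in\Lambda\big\}.
\]
\item For a set $\PP$ of at least $k$ points, the \emph{bound with $k$ prescribed
eigenvalues} is
\[
\beta_k^\St(L,\PP)=\sup\big\{\eta^\St(L,\Lambda):\ \Lambda\subseteq\PP,\
|\Lambda|=k\big\},\qquad\text{and}\qquad \beta_k^\St(L)=\beta_k^\St(L,\C).
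\]
\end{enumerate}
\end{definition}

All these quantities are $1$-Lipschitz functions of $L$, and
$\beta_1^\St\leq\beta_2^\St\leq\dots\leq\delta^\St\leq\delta_0^\St$. The lower bounds
for $\delta^\St(L)$ in~\cite[Section~5]{PS} are $\beta_1^\St(L)$ and
$\beta_1^\St(L,\PP)$ with $|\PP|=n+1$. Since $\deg\det L\leq n$, we have
$\beta_{n+1}^\St=\delta^\St$. For a conjugate structure the eigenvalues are symmetric
about a line or circle, so $k$ points strictly on one side of it force $2k$
eigenvalues. Hence
\begin{equation}\label{eq:trivial}
\beta_k^\St(L)=\delta^\St(L)\quad\text{if $\St$ is a conjugate structure and }
k\geq\lfloor n/2\rfloor+1.
\end{equation}

\begin{remark}\label{rem:rot}
For a unitary $2\times2$ matrix $[q_{ij}]$, we call the map
$(A,E)\mapsto(q_{11}A+q_{12}E,\,q_{21}A+q_{22}E)$ a \emph{rotation}. It preserves
singularity, moves the eigenvalues by a rotation of the Riemann sphere, and changes
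norms by a factor between $1/\sqrt2$ and $\sqrt2$. Each conjugate structure is mapped
onto the Hermitian one by a rotation. For $*$-palindromic pencils take
$\big((A+E)/\sqrt2,\,i(A-E)/\sqrt2\big)$, and in the other cases multiply each
skew-Hermitian coefficient by $i$. Real rotations preserve the Hermitian structure.
\end{remark}

The next two lemmas are elementary facts about singular pencils. The third is Koebe's
one-quarter theorem.

\begin{lemma}\label{lem:block}
Let $U,V\subseteq\C^n$ be subspaces with $\dim U+\dim V>n$. If $|u^*Av|\leq\alpha$
and $|u^*Ev|\leq\alpha'$ for all unit vectors $u\in U$ and $v\in V$, then
$\delta(A+sE)\leq\alpha+\alpha'$.
\end{lemma}
\begin{proof}
Let $P_U,P_V$ be the orthogonal projections. For every $s$, the matrix
$L(s)-P_UL(s)P_V$ maps $V$ into $U^\perp$, which has smaller dimension.
\end{proof}

\begin{lemma}\label{lem:null}
Let $L(s)=A+sE$ be singular with $\ker A\cap\ker E=\{0\}$, and fix an index $i$. Then
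there are $\lambda\in\C\cup\{\infty\}$ and $x\neq0$ with $L(\lambda)x=0$ and $x_i=0$.
If $E=A^*$, we can also achieve $x^*Ax=0$.
\end{lemma}
\begin{proof}
Take a nonzero polynomial vector $x(s)$ of least degree $g$ with $L(s)x(s)=0$, and
denote its leading coefficient by $x(\infty)$. Then $g\geq1$, and $x(\lambda)$ is a
nonzero null vector of $L(\lambda)$ for every $\lambda\in\C\cup\{\infty\}$. The $i$th
entry of $x(s)$ either has a root or has degree less than $g$, which gives the first
claim. If $E=A^*$, then $a=x(\lambda)^*Ax(\lambda)$ satisfies $a+\lambda\bar a=0$ for
$\lambda\in\C$. Thus $a=0$ for $|\lambda|\neq1$. Taking limits gives $a=0$ on the
unit circle and at $\infty$.
\end{proof}

\begin{lemma}[{\cite[Chapter~2]{Dur}}]\label{lem:koebe}
If $\varphi$ is holomorphic and injective for $|w|<h$ and omits the value $\mu$, then
$|\varphi'(0)|\leq4|\varphi(0)-\mu|/h$.
\end{lemma}

\section{Lower bounds from fixed points}\label{sec:fixed}

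In this section $\PP\subset\C$ is a fixed set of $n+1$ points. The letter $C$ denotes
positive constants that may change from line to line. They depend only on $n$ and
$\PP$, and on the number $K$ where one is specified.

\subsection{Unstructured pencils}

\begin{theorem}\label{thm:fixed}
Let $1\leq k\leq n+1$ and $\nu=\min\{n,n-k+2\}$. Every $n\times n$ pencil with
$\|L\|\leq1$ satisfies
\begin{equation}\label{eq:main}
\beta_k(L,\PP)\leq\delta(L)\leq C\,\beta_k(L,\PP)^{1/\nu}.
\end{equation}
The exponent is optimal. If $Z$ is the nilpotent upper Jordan block of order $n$ and
$0<t\leq1$, then $L_t(s)=stI-Z$ has $\delta(L_t)=t$ and $\beta_k(L_t,\PP)\leq Ct^\nu$.
\end{theorem}

The proof needs three lemmas. The first bounds the distance by the residues of the
reciprocal of a transfer function $c^TL(s)^{-1}b$. It selects vectors of maximal
volume, a standard way of obtaining bounded coordinates; see~\cite{Knu} and, for a
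selection over all index subsets,~\cite{MP}.

\begin{lemma}\label{lem:res}
Let $\|L\|\leq1$, and let $b,c$ be unit vectors such that $\xi(s)=c^T\adj(L(s))\,b$
has degree $n-1$ and distinct roots $\mu_1,\dots,\mu_{n-1}$. Write
\begin{equation}\label{eq:pf}
\frac{\det L(s)}{\xi(s)}=d_0+d_1s+\sum_{i=1}^{n-1}\frac{r_i}{s-\mu_i}.
\end{equation}
Then $\delta(L)\leq|d_0|+|d_1|+(1+|d_1|)\sum_i\sqrt{|r_i|}$.
\end{lemma}
\begin{proof}
After multiplying $L$ on both sides by unitary matrices of determinant one, we may
assume $b=c=e_n$. Then $\xi$ is the determinant of the leading block of order $n-1$,
and~\eqref{eq:pf} is the Schur complement of that block. The leading block of $E$ is
invertible. We use it to eliminate the off-diagonal blocks of $E$, and then
diagonalize the leading block of the pencil. This gives invertible matrices
$X=[x_1,\dots,x_n]$ and $Y=[y_1,\dots,y_n]$, both with last row $e_n^T$, such that
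\[
Y^*EX=\begin{bmatrix}I&0\\0&d_1\end{bmatrix},\qquad
Y^*AX=\begin{bmatrix}-\diag(\mu_i)&p\\q^T&d_0\end{bmatrix},\qquad p_iq_i=-r_i.
\]
The entries are identified by~\eqref{eq:pf}, since these operations preserve the
Schur complement. Fix numbers $\theta_i>\sqrt{|r_i|}$. By scaling $x_i$ and $y_i$
reciprocally, we arrange that $|p_i|,|q_i|\leq\theta_i$.

Choose $\mathcal I\subseteq\{1,\dots,n-1\}$, of any size, that maximizes the Gram
determinant of the vectors $x_i$, $i\in\mathcal I\cup\{n\}$. Let $\mathcal J$ be its
complement in $\{1,\dots,n-1\}$, and put
\[
V={\rm span}\{x_i:i\in\mathcal I\cup\{n\}\},\qquad
U={\rm span}\{y_j:j\in\mathcal J\cup\{n\}\}.
\]
Then $\dim U+\dim V=n+1$. By maximality, each $x_i$ with $i\in\mathcal I$ has distance
at least $1$ from the span of the other chosen vectors, and each $x_j$ with
$j\in\mathcal J$ has distance at most $1$ from $V$.

Let $v=\sum a_ix_i\in V$ and $u=\sum g_jy_j\in U$ be unit vectors. The first distance
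property gives $|a_i|\leq1$ for $i\in\mathcal I$. Also $|a_n|,|g_n|\leq1$, since these
are the last entries of $v$ and $u$. For $j\in\mathcal J$ write $x_j=v'+w$ with
$v'\in V$ and $\|w\|\leq1$. The coefficient of $x_n$ in $v'$ is $-e_n^Tw$, so
\[
|g_j|=|u^*Ex_j|\leq|u^*Ev'|+|u^*Ew|\leq|d_1|+1.
\]
As $\mathcal I$ and $\mathcal J$ are disjoint,
\[
u^*Ev=d_1\bar g_na_n,\qquad
u^*Av=d_0\bar g_na_n+a_n\sum_{j\in\mathcal J}\bar g_jp_j
+\bar g_n\sum_{i\in\mathcal I}q_ia_i.
\]
Now apply Lemma~\ref{lem:block} and let $\theta_i\to\sqrt{|r_i|}$.
\end{proof}

The second lemma chooses $b$ and $c$ so that $\xi'$ is small at a root only if the
whole adjugate is small near that root.

\begin{lemma}\label{lem:bc}
Let $n\geq3$, and let $W(s)$ be an $n\times n$ matrix polynomial of degree $n-1$ whose
leading coefficient $W_{n-1}$ satisfies $\cn W\leq K\|W_{n-1}\|$. Suppose that
$c^TW(s)b$ has degree $n-1$ and distinct roots for at least one pair $b,c$. Then there
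are unit vectors $b,c$ with the following properties. The polynomial $\xi=c^TWb$ has
$n-1$ distinct roots $\mu_i$ with $|\mu_i|\leq C$, its leading coefficient has modulus
at least $\cn W/C$, and
\begin{equation}\label{eq:adj}
\|W(\lambda)\|\leq C\rho_i|\xi'(\mu_i)|\quad\text{for all }\lambda\in\D(\mu_i,\rho_i),
\qquad\text{where }\rho_i=\min_{l\neq i}|\mu_i-\mu_l|.
\end{equation}
\end{lemma}
\begin{proof}
Normalize $\|W_{n-1}\|=1$. For $z=(b,c)\in\C^{2n}$ put $\xi_z=c^TWb$, and let
$\Pi(z,h)$ be the closed polydisc of radius $h$ about $z$. Let $z_0$ be a pair of unit
vectors with $c^TW_{n-1}b=1$. Fix $h=h(n)>0$ such that $\|b\|$, $\|c\|$, and
$|c^TW_{n-1}b|$ lie in $[1/2,2]$ on $\Pi(z_0,3h)$. On this polydisc all roots of
$\xi_z$ are bounded by $C$.

The discriminant $\Phi(z)$ of $\xi_z$ is a nonzero polynomial in $z$ of degree at most
$4n$. Let $z_1$ maximize $|\Phi|$ on $\Pi(z_0,h)$. All norms on polynomials of bounded
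degree in $z-z_0$ are equivalent, so the gradient of $\Phi$ is bounded by
$C|\Phi(z_1)|$ on $\Pi(z_0,3h)$. Hence $\Phi$ has no zero on $\Pi(z_1,2h')$ for some
$h'=h'(n)\in(0,h]$. There the roots of $\xi_z$ are holomorphic functions $\mu_i(z)$
that never coincide.

Fix $z\in\Pi(z_1,h')$ and add $w$, with $|w|<h'$, to one of its coordinates. The
polynomial depends affinely on $w$. So if a number $\lambda$ is a root for two values
of $w$, it is a root for all of them. In that case one branch is identically $\lambda$
and all other branches omit $\lambda$. It follows that a nonconstant branch $\mu_i$ is
injective in $w$ and omits the values $\mu_l(z)$, $l\neq i$. By Lemma~\ref{lem:koebe},
every partial derivative satisfies
\begin{equation}\label{eq:speed}
|\partial\mu_i(z)|\leq\frac4{h'}\,|\mu_i(z)-\mu_l(z)|
\qquad(l\neq i,\ z\in\Pi(z_1,h')).
\end{equation}

From now on write $\mu_i=\mu_i(z_1)$. By~\eqref{eq:speed}, the logarithmic derivatives
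of $\mu_i(z)-\mu_l(z)$ are bounded by $8/h'$. Integration from $z_1$ gives
$|\mu_i(z)-\mu_l(z)|\leq C|\mu_i-\mu_l|$ on $\Pi(z_1,h')$. Inserting this
in~\eqref{eq:speed} and integrating again gives $|\mu_i(z)-\mu_i|\leq C\rho_i$.
Therefore, for $\lambda\in\D(\mu_i,\rho_i)$ and $z\in\Pi(z_1,h')$,
\[
|\xi_z(\lambda)|\leq2\prod_l|\lambda-\mu_l(z)|
\leq C\rho_i\prod_{l\neq i}|\mu_i-\mu_l|\leq C\rho_i|\xi_{z_1}'(\mu_i)|.
\]
Each entry of $W(\lambda)$ is a mixed second difference quotient of the bilinear
function $z\mapsto\xi_z(\lambda)$ at $z_1$, with step $h'$. This
proves~\eqref{eq:adj} for $\xi_{z_1}$. It remains to normalize the two vectors
in $z_1$.
\end{proof}

The number $k$ enters through the third lemma.

\begin{lemma}\label{lem:disc}
Let $\|L\|\leq1$, $1\leq k\leq n$, $j=n+1-k$, and $\varepsilon=\beta_k(L,\PP)$. If
$\sigma_{\min}(L(\lambda))\geq\sigma>0$ on a disc $\D(z,r)$ with $|z|\leq K$ and
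$0<r\leq K$, then $\sigma r\leq C\varepsilon^{2/(j+1)}$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:sr}
\sigma r^j\leq C\varepsilon.
\end{equation}
Since $r\leq K$, we may assume that $\varepsilon/\sigma$ is below any chosen positive
constant. Put $f=\det L$. For each $k$-subset $\Lambda\subseteq\PP$ choose
$\Delta_\Lambda$ of norm at most $\varepsilon$ such that
$f_\Lambda=\det(L+\Delta_\Lambda)$ vanishes on $\Lambda$. On $\D(z,r)$ we have
\begin{equation}\label{eq:rel}
|f_\Lambda/f-1|=|\det(I+L^{-1}\Delta_\Lambda)-1|\leq C\varepsilon/\sigma\leq1/2.
\end{equation}
In particular, this disc contains no point of $\PP$. Let $\lambda_0\in\PP$ be nearest
to $z$, and put $\vartheta=|z-\lambda_0|\geq r$ and $M=\max_{\D(z,r/2)}|f|>0$.

If $\Lambda$ and $\Lambda'$ share $k-1$ points, then $f_\Lambda-f_{\Lambda'}=\omega q$,
where $\omega$ is the monic polynomial with these roots and $\deg q\leq j$. The points
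of $\PP\setminus\{\lambda_0\}$ have distance at least $1/C$ from $z$, and
$\vartheta\leq C$. Hence $|\omega|\geq\vartheta/C$ on $\D(z,r/2)$, and~\eqref{eq:rel}
gives $|q|\leq C\varepsilon M/(\sigma\vartheta)$ there. Cauchy's estimates for $q$
now yield
\begin{equation}\label{eq:diff}
\cn{f_\Lambda-f_{\Lambda'}}\leq\frac{C\varepsilon M}{\sigma\vartheta r^j}.
\end{equation}
By exchanging one point at a time, we obtain~\eqref{eq:diff} for any two $k$-subsets.

Fix $\Lambda$ containing $\lambda_0$. Every point of $\PP$ is a root of some
$f_{\Lambda'}$. Interpolation on $\PP$ therefore shows that $\cn{f_\Lambda}$ also
obeys a bound of the form~\eqref{eq:diff}. Since $f_\Lambda(\lambda_0)=0$,
\[
M\leq2\max_{\D(z,r/2)}|f_\Lambda|\leq C\vartheta\cn{f_\Lambda}
\leq\frac{C\varepsilon M}{\sigma r^j},
\]
which proves~\eqref{eq:sr}.

Because $\|E\|\leq1$, we also have $\sigma_{\min}(L(\lambda))\geq\sigma/2$ on
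$\D(z,\sigma/2)$, and $\sigma\leq1+K$. Applying~\eqref{eq:sr} to this disc gives
$\sigma^{j+1}\leq C\varepsilon$. Thus
$(\sigma r)^j=\sigma^{j-1}\cdot\sigma r^j\leq C\varepsilon^{2j/(j+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Only the right inequality in~\eqref{eq:main} needs proof, and it is trivial for
$k=n+1$. Put $\varepsilon=\beta_k(L,\PP)\leq1$, $f=\det L$, and $W=\adj L$. We have
$|f(\lambda)|=\sigma_{\min}(L(\lambda))\|W(\lambda)\|$ for all $\lambda$, and
$\sigma_{\min}(L(\lambda))\leq C\varepsilon$ on $\PP$. By interpolation,
\begin{equation}\label{eq:det}
\cn f\leq C\varepsilon\cn W\leq C\varepsilon.
\end{equation}

Let $k\leq2$, so that $\nu=n$. Annihilating any diagonal entry $\ell_i(s)$ of a
generalized Schur form of $L$ makes the pencil singular; compare~\cite{BHM,DNN}. By
homogeneity and compactness, $\prod_i\|\ell_i\|\leq C\cn{\prod_i\ell_i}$. Hence
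$\delta(L)^n\leq C\cn f\leq C\varepsilon$.

Let $3\leq k\leq n$, so that $\nu=n-k+2$. By continuity we may assume that $L$ is
regular and that one entry of $W$ has degree $n-1$ and distinct roots. Fix $n$ distinct
points in $\C\setminus\PP$, and for each a rotation that sends it to $\infty$. At one
of these points $\|W(\lambda)\|\geq\cn W/C$. Apply the corresponding rotation and
divide the pencil by $\sqrt2$. This replaces $\PP$ by one of $n$ fixed subsets of $\C$,
and changes $\delta$ and $\varepsilon$ by bounded factors. We may therefore assume
$\cn W\leq C\|W_{n-1}\|$. Rotations preserve distinctness of roots on the Riemann
sphere, so $c^TWb$ has degree $n-1$ and distinct roots for generic $b,c$.

Choose $b,c$ by Lemma~\ref{lem:bc} and expand $f/\xi$ as in~\eqref{eq:pf}.
By~\eqref{eq:det} and the bound on the leading coefficient of $\xi$, polynomial
division gives $|d_0|,|d_1|\leq C\varepsilon$. Consider a nonzero residue
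$r_i=f(\mu_i)/\xi'(\mu_i)$, and put $r=\rho_i/(2n+2)$. The disc $\D(\mu_i,\rho_i)$
contains $n+1$ disjoint open discs of radius $2r$. One of them, with centre $z$,
contains no root of $f$. For $\lambda\in\D(z,r)$ and each root $\zeta$ of $f$ we have
$|\mu_i-\zeta|\leq(2n+3)|\lambda-\zeta|$. Hence $|f(\mu_i)|\leq C|f(\lambda)|$,
and~\eqref{eq:adj} gives
\[
\sigma_{\min}(L(\lambda))=\frac{|f(\lambda)|}{\|W(\lambda)\|}
\geq\frac{|r_i|}{C\rho_i}\qquad(\lambda\in\D(z,r)).
\]
Lemma~\ref{lem:disc} now yields $|r_i|\leq C\varepsilon^{2/\nu}$, and
Lemma~\ref{lem:res} gives $\delta(L)\leq C\varepsilon^{1/\nu}$.

Finally, consider $L_t$. A singular pencil has a singular coefficient of $s$, and the
constant pencil $-Z$ is singular. Thus $\delta(L_t)=t$. The vector
$x(s)=(1,ts,\dots,(ts)^{n-1})^T$ satisfies $L_t(s)x(s)=(ts)^ne_n$. Given a $k$-subset
$\Lambda$, let $q=\sum_{i<k}q_is^i$ be the remainder of $s^n$ modulo
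$\prod_{\lambda\in\Lambda}(s-\lambda)$. If $k=1$, subtract $t^nq_0$ from the entry
$(n,1)$. If $k\geq2$, subtract $t^{n-i}q_i$ from the entry $(n,i+1)$ for
$0\leq i\leq k-2$, and also subtract $st^{n-k+2}q_{k-1}$ from the entry $(n,k-1)$.
The perturbation has norm at most $Ct^\nu$. The new pencil maps $x(s)$ to
$t^n(s^n-q(s))e_n$, which vanishes on $\Lambda$.
\end{proof}

\subsection{Hermitian and related structures}

The next result determines the worst-case order of the structured bounds
of~\cite{PS} with fixed points. Its first part uses norm minimization over an orbit,
as in the work of Kempf and Ness~\cite{KN} and in operator scaling~\cite{Gur}.

\begin{theorem}\label{thm:fixedstr}
Let $\St$ be a conjugate structure. Every $L\in\St$ with $\|L\|\leq1$ satisfies
\[
\delta^\St(L)\leq C\,\beta_1^\St(L,\PP)^{1/n}.
\]
Moreover, for $0<t\leq1$ there is $L_t\in\St$ with $1/\sqrt2\leq\|L_t\|\leq2$ such that
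\[
t/\sqrt2\leq\delta^\St(L_t)\leq\sqrt2\,t\qquad\text{and}\qquad
\beta_k^\St(L_t,\PP)\leq Ct^{n-2k+2}\quad(1\leq k\leq n/2).
\]
\end{theorem}
\begin{proof}
By Remark~\ref{rem:rot}, one rotation makes the structure Hermitian and keeps the
points finite. So let $L$ be Hermitian and, without loss of generality, regular. Put
\[
\kappa^2=\inf\big\{\|X^*AX\|_F^2+\|X^*EX\|_F^2:\ |\det X|=1\big\}.
\]
A minimizing sequence of pencils $X^*LX$ has a limit point $A_0+sE_0$ with determinant
$\det L$. In particular $\kappa>0$. No congruence with $|\det X|=1$ decreases the
Frobenius norm of this limit. Differentiating along $X=e^{\tau H}$, with $H$ Hermitian
and of trace zero, gives $A_0^2+E_0^2=(\kappa^2/n)I$.

Every Hermitian pencil $A_1+sE_1$ with $A_1^2+E_1^2=I$ is regular. Otherwise its
generalized Schur form provides orthogonal projections $P,Q$ with $\rank P<\rank Q$,
$A_1Q=PA_1Q$, and $E_1Q=PE_1Q$. This is impossible, because then
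\[
\rank Q=\|A_1Q\|_F^2+\|E_1Q\|_F^2\leq\|PA_1\|_F^2+\|PE_1\|_F^2=\rank P.
\]
These pencils form a compact set. Together with~\eqref{eq:det}, this gives
$\kappa^n\leq C\cn{\det L}\leq C\beta_1^\St(L,\PP)$.

Take $X$ with $|\det X|=1$ for which $X^*LX$ has Frobenius norm at most $2\kappa$. By
the singular value decomposition of $X$, after a unitary congruence we have $L=DL'D$.
Here $L'$ has Frobenius norm at most $2\kappa$, and $D=\diag(d_1,\dots,d_n)$ with
$0<d_1\leq\dots\leq d_n$ and $\det D=1$. Some $i$ satisfies $d_id_{n+1-i}\leq1$.
Annihilate the leading $i\times(n+1-i)$ block of $L$ and its mirror image. This is a
Hermitian perturbation of norm at most $2\kappa$, and the result is singular. The
first claim follows.

For the second, take $L_t=R(stI-Z)$, where $R$ reverses the order of the rows. This
pencil is real symmetric, and as before its distance to singularity is $t$. For
$i+l\leq n+1$, the entry $(i,l)$ of $L_t^{-1}$ is $(st)^{i+l-n-2}$. Thus the leading
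$k\times k$ block of $L_t^{-1}$ has rank one. For
$\Delta=\diag(w_0(s),\dots,w_{k-1}(s),0,\dots,0)$ we obtain
\[
\det(L_t+\Delta)=\pm\Big((st)^n+\sum_{i<k}w_i(s)(st)^{2i}\Big).
\]
Let $q$ be the remainder of $s^n$ modulo the real polynomial
$\prod_{\lambda\in\Lambda}(s-\lambda)(s-\bar\lambda)$. The choice
$w_i=-t^{n-2i}(q_{2i}+q_{2i+1}s)$ is real, has norm at most $Ct^{n-2k+2}$, and gives
the determinant $\pm t^n(s^n-q)$.
\end{proof}

\section{Lower bounds from optimally chosen points}\label{sec:free}

The examples above are detected by a single point near $\infty$, since
$\eta(stI-Z,\{\lambda\})\to t$ as $\lambda\to\infty$. One might therefore hope that a
few well-chosen points always give the right order of the distance. We show that
this fails until the bound is the distance itself.

\begin{theorem}\label{thm:threshold}
Let $\St$ be the space of all pencils with $n\geq4$, or a conjugate structure with
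$n\geq6$. Put $k_*=n+1$ in the first case and $k_*=\lfloor n/2\rfloor+1$ in the second.
There is a constant $C=C(n)$ with $\delta^\St(L)\leq C\beta_k^\St(L)$ for all
$L\in\St$ if and only if $k\geq k_*$.
\end{theorem}

Sufficiency was noted in Section~\ref{sec:prel}; see~\eqref{eq:trivial}. As
$\beta_k^\St$ is nondecreasing in $k$, necessity follows from
Theorems~\ref{thm:free}, \ref{thm:pal}, and~\ref{thm:herm}, which treat $k=k_*-1$.
In this section $C$ and the constants in $O(\cdot)$ depend only on $n$.

\subsection{Unstructured pencils}

Let $n\geq4$, $p=\lfloor n/2\rfloor$, and $0<t\leq1$. We number the columns
$0,\dots,n-1$ and the rows $1,\dots,n$, and define a pencil $M_t$ by
\[
(M_t(s)x)_i=a_is\,x_{i-1}-b_ix_i\quad(1\leq i\leq n-1),\qquad (M_t(s)x)_n=t\,x_p,
\]
where $a_{p-1}=b_{p+1}=t$ and all other $a_i,b_i$ equal $1$. Then
$1\leq\|M_t\|\leq2$. We call the columns other than $p-1$ and $p$ \emph{outer}.

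\begin{theorem}\label{thm:free}
For $n\geq4$ and all sufficiently small $t>0$,
\[
t/C\leq\delta(M_t)\leq t\qquad\text{and}\qquad\beta_n(M_t)\leq Ct^{3/2}.
\]
Thus every set of $n$ complex numbers is the spectrum of a regular pencil within
$Ct^{3/2}$ of $M_t$.
\end{theorem}
\begin{proof}
Annihilating the last row shows that $\delta(M_t)\leq t$. Suppose that $M_t+\Delta$ is
singular and $\|\Delta\|=\varepsilon$. Lemma~\ref{lem:null}, applied to the transpose
and the index $n$, leaves two cases.

In the first case, the coefficients of $M_t+\Delta$ have a common left null vector $y$
of norm one. Writing $M_t=A+sE$, we get $\|y^TA\|,\|y^TE\|\leq\varepsilon$. Up to sign,
the entries of these two vectors include $y_1,\dots,y_{n-1}$ and $ty_n-y_p$. Hence
$\varepsilon\geq t/C$.

In the second case, the first $n-1$ rows of $M_t+\Delta$ are dependent at some
$\lambda\in\C\cup\{\infty\}$. The first $n-1$ rows of $M_t$ form a pencil
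$K_t=D_1K_1D_2$. Here $D_2$ is diagonal with $t$ on the outer columns and $1$
elsewhere, and $D_1$ is diagonal with $1$ on the rows $p-1,p,p+1$ and $1/t$ elsewhere.
The pencil $K_1$ has full row rank on the whole Riemann sphere. So the smallest
singular value of $K_t(\lambda)/\sqrt{1+|\lambda|^2}$, and that of $K_t(\infty)$, is at
least $t/C$. Again $\varepsilon\geq t/C$.

We now assign a set $\Lambda$ of $n$ points. Put $\tau=\sqrt t$. Let
$\omega=\sum_{i=0}^n\omega_is^i$ vanish on $\Lambda$, scaled so that
$\max_i|\omega_i|=|\omega_l|=1$. Define
\[
(\varphi,\psi)=
\begin{cases}
(0,0)&\text{if }|\omega_p|\geq\tau/2,\\
(\tau s^{p-l},0)&\text{if }|\omega_p|<\tau/2\text{ and }l<p,\\
(0,\tau s^{2p+1-l})&\text{if }|\omega_p|<\tau/2\text{ and }l>p.
\end{cases}
\]
Since $2p\leq n\leq2p+1$, these are polynomials of degree at most $p$. Put
$X=1+\varphi$, $Y=s^{p+1}+\psi$, and
\[
u_i=s^iX\quad(0\leq i<p),\qquad u_i=s^{i-p-1}Y\quad(p<i\leq n).
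\]
For $0\leq h\leq p$, each of $s^hX$ and $s^hY$ equals some $u_i$ or $su_i$. Therefore
\[
Y-s^{p+1}X=\psi X-\varphi Y=s\rho+\rho',
\]
where $\rho$ and $\rho'$ are linear combinations of the $u_i$, $i\neq p$, with
coefficients $O(\tau)$. We take $\rho=\rho'=0$ when $\varphi=\psi=0$. Set
$u_p=s^pX+\rho$.

All $u_i$ have degree at most $n$, and $\cn{u_i-s^i}=O(\tau)$. For small $t$ we can thus
write $\omega=\sum_ic_iu_i$ with $c_i=\omega_i+O(\tau)$. We claim that
$|c_p|\geq\tau/4$. If $\varphi=\psi=0$, then $c_p=\omega_p$ and the claim holds.
Otherwise, the coefficient of $s^p$ in $u_i$ is $\tau$ for $i=l$ and zero for
$i\neq l,p$. Hence $\omega_p=c_p(1+O(\tau))+\tau c_l$, and the claim follows from
$|\omega_p|<\tau/2$ and $|c_l|=1+O(\tau)$.

Define $x(s)$ by $x_i=u_i$ on the outer columns, $x_{p-1}=tu_{p-1}$, and $x_p=tu_p$.
This vector vanishes nowhere, since $x_0=X$ has no root with $|s|\leq1$ and
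$x_{p+1}=Y$ has none with $|s|\geq1$. Direct substitution gives
\[
M_t(s)x(s)=-t\rho\,e_p-t\rho'e_{p+1}+t^2u_p\,e_n.
\]
Each $u_i$ with $i\neq p$ is an outer entry of $x$, or $s$ times one, because
$u_{p-1}=sx_{p-2}$ and $u_n=sx_{n-1}$. So any linear combination of these $u_i$ can be
added to any entry of $M_tx$ by a pencil perturbation of the size of its coefficients.
Add $t\rho$ in row $p$, add $t\rho'$ in row $p+1$, and add
$t^2\sum_{i\neq p}(c_i/c_p)u_i$ in row $n$. The total norm is
$O(t\tau+t^2/\tau)=O(t^{3/2})$. The new pencil maps $x(s)$ to $t^2\omega(s)e_n/c_p$,
which vanishes on $\Lambda$. For small $t$ the perturbation is smaller than
$\delta(M_t)$, so the new pencil is regular.
\end{proof}

\subsection{Palindromic structure}

Let $n\geq6$, $k=\lfloor n/2\rfloor$, $m=2k-1$, $0<\tau\leq1/m$, and $t=m\tau$. We
number rows and columns $0,\dots,n-1$. Let $A_\tau$ be the matrix whose nonzero
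entries are
\begin{equation}\label{eq:A}
a_{i,i+1}=1\quad(1\leq i<m),\qquad a_{m,1}=t,\qquad a_{2,0}=\tau,
\end{equation}
together with $a_{m+1,m+1}=1$ if $n$ is odd. The graph of~\eqref{eq:A} is an odd cycle
with one weak edge, to which the vertex $0$ is weakly attached.

\begin{theorem}\label{thm:pal}
For $n\geq6$ and $k,m,\tau$ as above, the pencil $L_\tau(s)=A_\tau+sA_\tau^*$ satisfies
\[
\frac{\tau}{\sqrt3}\leq\delta^{\pal}(L_\tau)=\delta_0^{\pal}(L_\tau)\leq\sqrt2\,\tau
\qquad\text{and}\qquad
\eta^{\pal}(L_\tau,\Lambda)\leq\sqrt2\,2^km\,\tau^2
\]
for every set $\Lambda\subset\C\cup\{\infty\}$ of $k$ points.
\end{theorem}
\begin{proof}
A perturbation $\Delta_A$ of $A_\tau$ gives a pencil perturbation of norm
$\sqrt2\|\Delta_A\|$. Annihilating $a_{2,0}$ makes $e_0$ a common null vector, so
$\delta_0^{\pal}\leq\sqrt2\,\tau$. Conversely, let $x$ be a unit common null vector of
$A_\tau+\Delta_A$ and its adjoint. The entries of $A_\tau^*x$ include
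$x_1,\dots,x_{m-1}$. Since $m\geq5$, those of $A_\tau x$ include $x_3+\tau x_0$ and
$x_m$, and also $x_{m+1}$ if $n$ is odd. Hence
\[
2\|\Delta_A\|^2\geq\|A_\tau x\|^2+\|A_\tau^*x\|^2
\geq|x_3+\tau x_0|^2+\sum_{i\geq1}|x_i|^2\geq\tau^2/3,
\]
where we used $\tau^2|x_0|^2\leq2|x_3+\tau x_0|^2+2|x_3|^2$.

Next suppose that the perturbed pencil is singular without a common null vector. We
show that $\|\Delta_A\|\geq\tau$, which proves $\delta^{\pal}=\delta_0^{\pal}$.
Deleting row and column $0$ from $A_\tau$ leaves $DPD$, where $P$ is a permutation
matrix with $P^m=I$. The diagonal matrix $D$ has entries $t^{1/2}$ at the odd indices,
$t^{-1/2}$ at the even indices below $m$, and $1$ at the index $m+1$ if it is present.
The same submatrix of $A_\tau+\Delta_A$ is $D(P+G)D$ with
$g:=\|G\|\leq\|\Delta_A\|/t$.

Apply Lemma~\ref{lem:null} with the index $0$. After dropping the zero entry,
multiplying by $D$, and normalizing, we obtain a unit vector $v$ with
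\[
\big((P+G)+\lambda(P+G)^*\big)v=0,\qquad v^*(P+G)v=0.
\]
We may assume $|\lambda|\leq1$. Otherwise, including when $\lambda=\infty$, replace
$(P,G,\lambda)$ by $(P^*,G^*,1/\lambda)$. Then $\|P^2v+\lambda v\|\leq2g$ and
$|v^*Pv|\leq g$. Using the first inequality $k-1$ times gives
\[
\|P^{m-1}v-(-\lambda)^{k-1}v\|\leq(m-1)g.
\]
Multiply the vector on the left by $v^*P$ and use $P^m=I$. This gives
$1\leq(m-1)g+|v^*Pv|\leq mg$, and so $\|\Delta_A\|\geq t/m=\tau$.

It remains to assign $\Lambda=\{\lambda_1,\dots,\lambda_k\}$. A $*$-palindromic pencil
is not invertible at $\lambda$ exactly when it is not invertible at $1/\bar\lambda$.
We may therefore assume $|\lambda_i|\leq1$ for all $i$, allowing repetitions. Consider
the two index sets of size $k$
\[
\mathcal I=\{0,1\}\cup\{4,6,\dots,m-1\},\qquad\mathcal J=\{2\}\cup\{3,5,\dots,m\}.
\]
Let $\Delta_A$ have the entries $\alpha_i$ at $(0,2i+3)$ for $0\leq i\leq k-2$, the
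entry $-\bar\alpha_{k-1}$ at $(m,0)$, and no others. In the perturbed pencil the rows
in $\mathcal I$ are supported on the columns in $\mathcal J$. Hence the determinant
vanishes wherever the square block $B(s)$ on $\mathcal I\times\mathcal J$ is not
invertible. Define a vector indexed by $\mathcal J$ by
\[
x_{2i+3}=(-s)^i\quad(0\leq i\leq k-2),\qquad x_2=t(-s)^{k-1}.
\]
Row $l\in\{4,6,\dots,m-1\}$ of $B(s)x$ is $sx_{l-1}+x_{l+1}=0$, and row $1$ is
$x_2+tsx_m=0$. Row $0$ is
\[
-\tau t(-s)^k+\sum_{i=0}^{k-1}\alpha_i(-s)^i.
\]
Choose the $\alpha_i$ so that this equals $-\tau t\prod_i(\lambda_i-s)$. Then
$\det B(\lambda_i)=0$ for all $i$, and
$\|\Delta_A\|\leq\sum_i|\alpha_i|\leq2^k\tau t=2^km\tau^2$.
\end{proof}

\subsection{Hermitian and related structures}

\begin{theorem}\label{thm:herm}
Let $\St$ be a conjugate structure, $n\geq6$, $k=\lfloor n/2\rfloor$, and
$0<\tau\leq1/n$. There is $L\in\St$ with $1\leq\|L\|\leq3$ such that
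\[
\tau/\sqrt6\leq\delta^\St(L)\leq2\tau\qquad\text{and}\qquad
\beta_k^\St(L)\leq2^{k+1}n\,\tau^2.
\]
\end{theorem}
\begin{proof}
The rows of $A_\tau$ are orthogonal, so $\|L_\tau\|=\sqrt{2+2\tau^2}$. Apply to
$L_\tau$ a rotation that maps the $*$-palindromic pencils onto $\St$, and use
Theorem~\ref{thm:pal} and Remark~\ref{rem:rot}.
\end{proof}

\section{Unstructured vs.\ structured bounds}\label{sec:compare}

The following numbers come directly from the proofs and involve no numerical
optimization.

\begin{example}[Fixed points]
Let $n=20$, let $\PP$ consist of the $21$st roots of unity, and let $L(s)=0.1sI-Z$.
Then $\delta(L)=0.1$, while $\beta_1(L,\PP)\leq10^{-20}$.
\end{example}

\begin{example}[Palindromic pencils]
For $n=6$, the matrix~\eqref{eq:A} is
\[
A_\tau=\begin{bmatrix}
0&0&0&0&0&0\\
0&0&1&0&0&0\\
\tau&0&0&1&0&0\\
0&0&0&0&1&0\\
0&0&0&0&0&1\\
0&5\tau&0&0&0&0
\end{bmatrix}.
\]
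Take $\tau=10^{-8}$. Any three pairs $\lambda,1/\bar\lambda$ become eigenvalues under a
structured perturbation of norm at most $5.7\cdot10^{-15}$. Nevertheless, no structured
perturbation of norm below $5.7\cdot10^{-9}$ makes the pencil singular.
\end{example}

Define the \emph{exponent} of a bound $\beta$ as the infimum of all $\nu$ for which
$\beta(L)\geq c\,\delta^\St(L)^\nu$ holds, with some $c>0$, for all $L\in\St$ of size
$n$ and norm one. Table~\ref{tab:exp} collects our results. The upper limit in its
fourth row is the case $k=n$ of Theorem~\ref{thm:fixed}. We have not determined the
exact exponents in the last three rows.

\begin{table}[ht]
\centering
\caption{Exponents of the bounds with $k$ prescribed eigenvalues}\label{tab:exp}
\smallskip
\begin{tabular}{|l|l|l|l|}
\hline
structure&points&range&exponent\\ \hline
none&fixed&$1\leq k\leq n+1$&$\min\{n,n-k+2\}$\\ \hline
conjugate&fixed&$k=1$&$n$\\ \hline
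conjugate&fixed&$2\leq k\leq n/2$&between $n-2k+2$ and $n$\\ \hline
none&optimal&$k=n\geq4$&between $3/2$ and $2$\\ \hline
conjugate&optimal&$k\leq n/2$, $n\geq6$&at least $2$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

We have examined how far the lower bounds of~\cite{PS} can be improved by prescribing
several eigenvalues at once. For unstructured pencils and fixed points, the sharp
exponent is $\min\{n,n-k+2\}$. With optimal points, an estimate within a constant
factor requires $n+1$ eigenvalues for unstructured pencils with $n\geq4$, and
$\lfloor n/2\rfloor+1$ eigenvalues for the five conjugate structures with $n\geq6$.
At these values the bound is the distance itself. Thus a pencil whose whole spectrum
can be moved at will by small perturbations need not be comparably close to a singular
pencil.

\end{document}
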